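# A Short Proof that the Probability of Losing Can Be Approximated under Almost-Constant Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit elections in which each voter independently casts a uniformly random completion of a partial order. Kenig and Kimelfeld (2019) showed that, for every fixed almost-constant positional scoring rule, the probability that a given candidate loses has a multiplicative FPRAS. Their proof combines approximate counting of linear extensions, approximate conditional sampling, and an error-tolerant version of the Karp-Luby-Madras algorithm. We give a short proof that needs none of these. Under such a rule, every assignment of scores that a single voter can produce has at least inverse-polynomial probability. As a result, one pass over ordinary random votes yields an unbiased estimator with a small second moment. The only nonelementary result we use is a uniform sampler for linear extensions, which the original proof also uses. A variant of the estimator gives their FPRAS for the Repeated Insertion Model.

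## Introduction

When the preferences of voters are only partly known, the outcome of an election can be treated as a random variable. In a standard model, each voter reports a partial order and casts one of its completions, uniformly and independently of the other voters. Under positional scoring rules, the probability that a candidate $c$ wins can be approximated additively by sampling (Bachrach, Betzler, and Faliszewski 2010; Hazon et al. 2012). An additive guarantee, however, says little about events whose probability is exponentially small.

Kenig and Kimelfeld (2019) obtained a multiplicative approximation of the probability that $c$ *loses*, for all *almost-constant* rules. These include plurality, veto, and $k$-approval and $k$-veto for fixed $k$. They write losing as the union, over the rivals $x$, of the events "$x$ outscores $c$," and their proof has four parts:

1. A version of the algorithm of Karp, Luby, and Madras (1989) that tolerates errors in both its probabilities and its samples.
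2. An enumeration of the score assignments of each voter, with an approximate count of linear extensions for each assignment.
3. A dynamic program over these counts, with an analysis of the accumulated error.
4. A sampler conditioned on "$x$ outscores $c$," built from ratios of approximate probabilities, with a further error analysis.

To our knowledge, this is the only earlier proof. Imber and Kimelfeld (2021) follow a similar plan in a different model, where the rankings are fixed and attendance is random.

Our proof starts from the observation that, although losing may be exponentially unlikely, no score assignment of a *single* voter is. A polynomial number of ordinary samples can therefore stand in for each voter. We combine these samples voter by voter, keeping one weighted random representative for each value of the lead of $x$ over $c$. The resulting estimator is exactly unbiased, so it suffices to bound its second moment. We never enumerate score assignments, count linear extensions, or sample from a conditional distribution, and there are no approximation errors to propagate.

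Several ingredients are borrowed, although we prove what we need of them. Charging each outcome to the first event that contains it is the idea behind Karp-Luby-Madras. Keeping one weighted representative per class is the stratified sampling of Chen (1992). Unbiased list estimators also appear in recent work on counting for grammars and circuits (arXiv:2612.23540). Recombining samples of independent coordinates is known as product-form estimation (Kuntz, Crucinio, and Johansen 2021), and the second moment of a product of independent averages is a standard calculation (Lee, Tiberi, and Zanella 2017, Proposition 1). Lemma 1 extends the folklore fact that an element that can come first in a linear extension of an $m$-element order does so with probability at least $1/m$. We count the possible leads much as Kenig and Kimelfeld count the possible scores.

## Preliminaries

### Elections and Voting Rules

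There are $m\ge 2$ candidates and $n\ge 1$ voters. A *ranking* is a total order of the candidates, and a *profile* is a sequence of rankings. A *positional scoring rule* $r$ specifies natural numbers $r(1,m)\ge\dots\ge r(m,m)$, computable in time polynomial in $m$. These numbers may be exponentially large. A ranking awards $r(j,m)$ points to its $j$th candidate. A candidate *loses* if another candidate has a strictly larger total.

The rule is *almost constant* if there is a constant $K$ such that, for every $m$, all but at most $K$ positions have the same score $\alpha$. We call a position *special* if its score differs from $\alpha$. Since the scores are monotone, the nonspecial positions are consecutive.

### Partial Voting Profiles

A *partial profile* is a sequence $\mathbf P=(\sqsupset_1,\dots,\sqsupset_n)$ of partial orders on the candidates. We write $lin(\sqsupset)$ for the set of *linear extensions* of $\sqsupset$, the rankings consistent with it. Voter $t$ casts a uniformly random member of $lin(\sqsupset_t)$, independently of the other voters. For a profile $\mathbf T$ of length $t\le n$, let $\Pr(\mathbf T)$ be the probability that the first $t$ voters cast $\mathbf T$.

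A *multiplicative FPRAS* for a quantity $p$ takes an instance and $\epsilon,\delta\in(0,1)$, and returns a number in $[(1-\epsilon)p,(1+\epsilon)p]$ with probability at least $1-\delta$. Its running time is polynomial in the instance size, $1/\epsilon$ and $\log(1/\delta)$.

Apart from textbook probability inequalities, we use one known result.

**Theorem 1.** (Huber 2006) *Given a partial order on $m$ elements, one can draw an exactly uniform linear extension in expected time polynomial in $m$.*

## Main Result

We prove the following, which is Theorem 3 of Kenig and Kimelfeld (2019).

**Theorem 2.** *Fix an almost-constant positional scoring rule. The probability $p$ that $c$ loses has a multiplicative FPRAS, where the input is a partial profile $\mathbf P$ and a candidate $c$.*

Theorem 1 concerns a single unconditioned vote, and averaging over elections sampled with it gives only an additive approximation of $p$. Some tool of this kind is unavoidable. For one voter under veto and a minimal candidate $c$, we have $p=|lin(\sqsupset-c)|/|lin(\sqsupset)|$. These ratios telescope as candidates are deleted, so Theorem 2 itself implies an FPRAS for counting linear extensions.

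## Approximation Algorithm

### The Scores of a Single Voter

**Lemma 1.** *Let $\sigma\in lin(\sqsupset)$. With probability at least $m^{-K}$, a uniformly random member of $lin(\sqsupset)$ gives every candidate the same score as $\sigma$ does.*

*Proof.* Let $E$ be the set of at most $K$ candidates in the special positions of $\sigma$. The other candidates form a consecutive block of $\sigma$. For $\tau\in lin(\sqsupset)$, let $\varphi(\tau)$ be obtained from $\sigma$ by sorting this block according to $\tau$. Then $\varphi(\tau)$ awards the same scores as $\sigma$. It is a linear extension, since it orders each pair of candidates either as $\sigma$ does or as $\tau$ does.

We can recover $\tau$ from $\varphi(\tau)$ and the positions in $\tau$ of the members of $E$. Hence $\varphi$ is at most $m^K$-to-one, and its image has at least $m^{-K}|lin(\sqsupset)|$ members. □

### The Estimator

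For a candidate $x\ne c$, let $\mathrm L(x,c)$ be the event that $x$ outscores $c$. Fix an order of the candidates, and let $A_x$ be the event that $x$ is the first in this order who outscores $c$. Then

$$A_x\subseteq \mathrm L(x,c),\qquad \Pr(\mathrm L(x,c))\le p,\qquad \sum_{x\ne c}\Pr(A_x)=p. \tag{1}$$

We estimate each $\Pr(A_x)$ separately, so fix $x$. The *lead* of a ranking or a profile is the score it gives to $x$ minus the score it gives to $c$. Thus $\mathrm L(x,c)$ is the event that the leads of the $n$ votes have a positive sum.

The algorithm, shown in Figure 1, maintains a list of entries $(\mathbf T,w)$, each consisting of a profile and a positive weight. To *merge* a group of entries of total weight $W$, choose one of them with probability proportional to its weight, give it weight $W$, and delete the others. An entry of weight $w$ then has expected new weight $(w/W)\cdot W=w$. So merging preserves the weight of each entry in expectation, and the weight of the group exactly.

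---

**Algorithm** estimate$(\mathbf P,c,x)$

1. Let $N=nm^K$. Start the list with the empty profile, at weight $1$.
2. For $t=1,\dots,n$:
   - **Sample.** Draw $\tau_1,\dots,\tau_N$ independently and uniformly from $lin(\sqsupset_t)$.
   - **Extend.** Replace each entry $(\mathbf T,w)$ by the $N$ entries $((\mathbf T,\tau_j),\,w/N)$.
   - **Merge.** Group the entries by their lead, and merge each group.
3. Return $Z_x$, the total weight of the entries whose profile lies in $A_x$.

---

Figure 1: An unbiased estimator of $\Pr(A_x)$

### Analysis

**Lemma 2.** $\mathbb E[Z_x]=\Pr(A_x)$.

*Proof.* We claim that after round $t$, the expected total weight of each profile $\mathbf T$ of length $t$ is $\Pr(\mathbf T)$. This holds for $t=0$. The extension step of round $t$ gives $(\mathbf T,\tau)$ the previous weight of $\mathbf T$ times the fraction of the samples that equal $\tau$. These factors are independent, and by induction their expectations are $\Pr(\mathbf T)$ and the probability that voter $t$ casts $\tau$. Merging preserves expected weights, so the claim follows. Now take $t=n$ and sum over $\mathbf T\in A_x$. □

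**Lemma 3.** $\mathbb E[Z_x^2]\le e\,p^2$.

*Proof.* Let $q_t(a)$ be the probability that the vote of voter $t$ has lead $a$. Let $f_t(a)$ be the fraction of the samples of round $t$ that have lead $a$. By Lemma 1, either $q_t(a)=0$ or $Nq_t(a)\ge n$. Since $Nf_t(a)$ is binomial, in both cases

$$\mathbb E[f_t(a)^2]\le q_t(a)^2+\frac{q_t(a)}{N}\le\Big(1+\frac1n\Big)q_t(a)^2. \tag{2}$$

Let $W_t(d)$ be the total weight of the entries with lead $d$ after round $t$. Merging moves no weight between different leads, so $W_t(d)=\sum_a W_{t-1}(d-a)f_t(a)$. Every profile in $A_x$ has a positive lead, and therefore

$$0\le Z_x\le\sum_{d>0}W_n(d)=\sum_{a_1+\dots+a_n>0}\ \prod_{t=1}^n f_t(a_t).$$

Write $\|Y\|=\sqrt{\mathbb E[Y^2]}$. The triangle inequality, the independence of the samples of different rounds, and (2) give

$$\|Z_x\|\le\sum_{a_1+\dots+a_n>0}\ \prod_{t=1}^n\|f_t(a_t)\|\le\Big(1+\frac1n\Big)^{n/2}\sum_{a_1+\dots+a_n>0}\ \prod_{t=1}^n q_t(a_t).$$

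The last sum is $\Pr(\mathrm L(x,c))\le p$, and the factor before it is at most $\sqrt e$. □

*Proof of Theorem 2.* Run the algorithm independently for each $x\neq c$, and let $Z=\sum_x Z_x$. By (1) and Lemmas 2 and 3,

$$\mathbb E[Z]=p,\qquad \mathrm{Var}(Z)\le 3mp^2. \tag{3}$$

If $p=0$, then $Z=0$. Otherwise, by Chebyshev's inequality, the average of $\lceil 24m/\epsilon^2\rceil$ independent copies of $Z$ is within $\epsilon p$ of $p$ with probability at least $7/8$.

We turn to the running time. The lead of a profile equals $\sum_j (r(j,m)-\alpha)\,u_j$, where $j$ ranges over the special positions and $u_j\in\{-n,\dots,n\}$ is the number of votes with $x$ in position $j$ minus the number with $c$ there. Hence the list has at most $(2n+1)^K$ entries after each round, and at most $N$ times as many within a round. The weights created in round $t$ are multiples of $N^{-t}$ in $(0,1]$, so all numbers have polynomial length. Each random choice takes expected polynomial time, by Theorem 1 for the votes and by rejection sampling from fair bits for the merges. Thus the average is computed in expected polynomial time.

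Stop the computation and return $0$ if it exceeds eight times this polynomial bound. By Markov's inequality, this adds at most $1/8$ to the failure probability. We now succeed with probability at least $3/4$ in worst-case polynomial time. By Hoeffding's inequality, the median of $O(\log(2/\delta))$ independent runs succeeds with probability at least $1-\delta$. □

The proof also covers the *unique winner* semantics, where $c$ loses whenever a rival has at least as many points. Replace "outscores" by "ties or outscores," and positive leads by nonnegative leads.

## Elections over RIM Voters

This section is not needed for Theorem 2. It shows that the same estimator gives the second FPRAS of Kenig and Kimelfeld (2019, Theorem 8).

In the *Repeated Insertion Model* (RIM) of Doignon, Pekeč, and Regenwetter (2004), a voter builds a ranking by inserting the candidates in a given order. The $i$th candidate enters at position $j\le i$ with probability $\Pi(i,j)$, independently of the earlier insertions. Each voter has her own insertion order and her own $\Pi$, whose values are rationals written in binary.

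**Theorem 3.** *Fix any positional scoring rule. The probability $p$ that $c$ loses has a multiplicative FPRAS, where the input is $n$ independent RIM voters and a candidate $c$.*

*Proof.* We keep the notation of the previous section and make two changes to Figure 1.

First, we replace the $N$ samples of round $t$ by a weighted list $B_t$, built with fresh randomness. Start from the empty ranking at weight $1$. For $i=1,\dots,m$, extend every entry by each insertion $j$ with $\Pi(i,j)>0$, multiplying its weight by $\Pi(i,j)$. Then merge the entries that agree on the positions of $x$ and $c$, where a candidate not yet inserted has position $0$. This leaves at most $m^2$ entries. The extension step of Figure 1 now replaces $(\mathbf T,w)$ by $((\mathbf T,\tau),wv)$ for all $(\tau,v)\in B_t$.

Since merging preserves expected weights, the expected weight of each ranking in $B_t$ is its probability. Moreover, the positions of $x$ and $c$ after step $i$ are determined by their previous positions and $j$. By induction, each pair of positions carries exactly its probability, so the entries of $B_t$ with lead $a$ have total weight exactly $q_t(a)$.

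Second, there may now be exponentially many leads, so the merge step of Figure 1 uses the geometric grouping familiar from counting knapsack solutions (see Gawrychowski, Markin, and Weimann 2018). Let $\beta=1+1/n$. Sort the entries by nonincreasing lead, let $S_i$ be the total weight of the first $i$ entries, and merge the entries $i$ that have the same value of $\lfloor\log_\beta S_i\rfloor$.

Let $D$ be the product of all denominators in the input. The weights are positive multiples of $1/D$ that sum to $1$, so there are at most $2+\log_\beta D$ groups. This is polynomial in the input size, and the groups can be found by exact comparisons with powers of $\beta$. Hence the algorithm runs in expected polynomial time. The induction of Lemma 2 applies to any grouping, so again $\mathbb E[Z_x]=\Pr(A_x)$.

For any $d$, the entries with lead above $d$ form a prefix of the sorted list, and only groups that meet this prefix can have a lead above $d$ after merging. If the prefix is nonempty and ends at $i$, these groups weigh less than $\beta S_i$ in total. So the weight $G_t(d)$ of the entries with lead above $d$ after round $t$ satisfies

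$$G_t(d)\le\beta\sum_a q_t(a)\,G_{t-1}(d-a).$$

By induction, $G_t(d)$ is at most $\beta^t$ times the probability that the first $t$ votes have total lead above $d$. Thus $Z_x\le G_n(0)\le e\,p$, and

$$\mathrm{Var}(Z)\le\sum_x\mathbb E[Z_x^2]\le e\,p\sum_x\mathbb E[Z_x]=e\,p^2.$$

Hence (3) holds, and we finish as in the proof of Theorem 2. □

## Conclusions

We derived the FPRAS for losing under almost-constant rules from a many-to-one map on linear extensions and the first two moments of one estimator. For partial profiles, the argument does not extend as it stands to the Borda rule, where Lemma 1 has no analogue: a voter with an empty partial order produces each score assignment with probability $1/m!$.
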